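# Optimal rates for residual-based quantile estimates in imperfect simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak estimate quantiles of an outcome $Y=m(X)+\epsilon$ by learning the conditional distribution of the residual $\epsilon$ from $n$ experiments and adding artificial residuals to the simulator $m$. We determine how far this method can be improved if their kernel estimate is replaced by an arbitrary conditional distribution computed from the inputs and residuals. Let $X$ be uniform on $[0,1]^d$ and let $m$ have Hölder smoothness $p$. Let the residuals be bounded, with a conditional density that is Hölder continuous of order $s\le1$ in both arguments, and let the density of $Y$ be bounded below near the quantiles. The best worst-case root mean squared error over an interval of levels has exact order $n^{-\min\{1/2,(p+s)/d\}}$ for $p\le1$, and exact order
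$$n^{-1/2}+n^{-(1+s)/\min\{d,\;2s+1+d/p\}}$$
for $p>d/2$, $p\ne d$. If $d>2+2s$ and $p<d$, every such estimate is polynomially slower in the worst case than the sample quantile, which ignores the simulator. We also find the exact rate of the best local averaging estimate for every $p$.

*AMS classification:* Primary 62G05; secondary 62C20.

*Key words and phrases:* Conditional density estimation, imperfect models, lower bounds, plug-in estimates, quantile estimation.

## 1 Introduction

Experiments with a technical system are expensive, whereas a computer model of the system is cheap but inexact. Let $X$ be the $d$-dimensional input, whose distribution is known, and let $Y$ be the real outcome. Let $m$ be the simulator and $\epsilon=Y-m(X)$ its residual. From $m$ and independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ we want to estimate
$$q_\alpha=\min\{t:G(t)\ge\alpha\},\qquad\text{where } G(t)=\mathbf P\{Y\le t\}.$$

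Kohler and Krzyżak (2017) proceed in two steps. They first estimate the conditional density of $\epsilon$ given $X$ from
$$\mathcal D_n=\big((X_1,\epsilon_1),\dots,(X_n,\epsilon_n)\big),\qquad \epsilon_i=Y_i-m(X_i).$$
They then draw new inputs, add artificial residuals to the simulator output, and read off quantiles. Suppose that the conditional density is Hölder continuous of order $r$ in $x$ and of order $s$ in $y$, with fixed constants, and that computer experiments are plentiful. Up to logarithmic factors, their Theorem 1 and Remark 2 then bound the error by
$$n^{-rs/(r(2s+1)+ds)}.\tag{1}$$

This bound is inherited from the $L_1$ error of the conditional density estimate. A quantile is a regular functional, so one might expect that smaller bandwidths, or a better estimate in the first step, would give the rate $n^{-1/2}$.

We show that (1) can be improved, but in general not to $n^{-1/2}$. We work with a uniform input, bounded residuals and an output density bounded below near the quantiles, and we take the worst case over an interval of levels. Let $r=s$ and let $m$ have smoothness $p$. With suitable bandwidths the estimate of Kohler and Krzyżak reaches, up to a logarithmic factor, the exponent $\min\{1/2,(s+\min\{p,1\})/d\}$. No local averaging estimate has a better exponent, and for $p\le1$ no other first step has one either. For smoother simulators a minimum distance estimate can do better, and we find the optimal exponent for all $p>d/2$. If $d>2+2s$, this exponent reaches $1/2$ only at $p=d$.

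The main lower bound comes from a thin ridge in the residual density that runs along the graph of $-m$. The ridge changes the quantiles of $Y$. We construct a random smooth $m$ for which $\mathcal D_n$ does not reveal the position of the ridge. A conditional distribution has only unit mass to place at each $x$, so it cannot reproduce the ridge in all its possible positions at once.

The closest earlier results concern particular estimates. The bias of nearest neighbor matching and sampling was studied by Abadie and Imbens (2006), Portier, Truquet and Yamane (2024), and Viel, Truquet and Yamane (2025). They obtain the orders $n^{-1/d}$ and $n^{-2/d}$ under first and second order smoothness. Our upper bound for local averaging is a variant of these results. Holzmann and Meister (2024) reach the parametric rate with local polynomial weights, which need not define a conditional distribution.

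Bickel and Ritov (2003) ask when a rate-optimal curve estimate can also estimate a class of functionals at rate $n^{-1/2}$. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove general bias–variance inequalities, and our Theorem 2 is in their spirit. We require no accuracy of the first step as a curve estimate, only that it be a conditional distribution. The value $p=d$ is the Donsker threshold for sets with smooth boundaries (Dudley (1982)). It appears here although our supremum over $m$ stands outside the expectation. We know of no earlier sharp rates for the class of all such two-step estimates.

The main proof uses the second moment method (Ingster and Suslina (2003)). Priors with small overlaps were used for detecting paths by Arias-Castro et al. (2008), and Banks et al. (2018) used second moment bounds to rule out reconstruction. The minimum distance principle is due to Yatracos (1985).

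We need some notation. Set $\mathcal X=[0,1]^d$. For $p=l+\gamma$ with $l\in\mathbb N_0$ and $0<\gamma\le1$, let $\|u\|_{(p)}$ be the maximum of the supremum norms of the partial derivatives of $u:\mathcal X\to\mathbb R$ of order at most $l$ and of the $\gamma$-Hölder constants of those of order $l$. For measurable $u$ set $\|u\|_{(0)}=\sup|u|$. We write $\|\cdot\|_q$ for $L_q$ norms. The letters $c,c'$ denote positive constants that may change from line to line and do not depend on $n$, on the estimate or on the unknown model. The relation $a_n\asymp b_n$ means $c\,b_n\le a_n\le c'b_n$ for large $n$.

Section 2 defines the models and estimates. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 contains the proofs.

## 2 Definition of the estimates

Let $X$ be uniform on $\mathcal X$. Fix $p\ge0$, $r,s\in(0,1]$, an interval $I=[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2<1$, and constants
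$$0<\delta\le\sigma\le\tfrac14\min\{\alpha_1,1-\alpha_2\},\qquad C>1,\qquad C_1>0,\qquad C_2\ge2\sigma^{-1-s}.$$
Let $\mathcal G$ be the set of conditional densities $g(y,x)$ of $\epsilon$ given $X=x$ which satisfy, for all arguments,

**(A1)** $|g(y,x)-g(y,x')|\le C_1\|x-x'\|^r$,

**(A2)** $|g(y,x)-g(y',x)|\le C_2|y-y'|^s$,

**(A3)** $g(y,x)=0$ for $|y|\ge\sigma$.

These conditions imply $g\le C_2$. Let $\mathcal P$ be the set of pairs $(m,g)$ with $g\in\mathcal G$ and

**(A4)** $\|m\|_{(p)}\le C$,

**(A5)** the density of $Y$ is at least $\delta$ on $[q_\alpha-\delta,q_\alpha+\delta]$ for every $\alpha\in I$.

Conditions (A1), (A2) and (A5) are those of Theorem 1 and Remark 1 in Kohler and Krzyżak (2017). Their theorem allows a measurable simulator, as we do for $p=0$. Their analysis of the surrogate uses smoothness greater than $d/2$. We consider the ideal version of their method, without surrogate error or Monte Carlo error.

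A **residual-based estimate** is a measurable rule that assigns to $\mathcal D_n$ and $x\in\mathcal X$ a probability measure $\hat Q(\cdot|x)$ on $\mathbb R$. The rule may depend on $n$ and on all parameters of $\mathcal P$, but not on $m$ or $\alpha$. The simulator enters in the second step:
$$\hat G(t)=\int_{\mathcal X}\hat Q\big((-\infty,t-m(x)]\,\big|\,x\big)\,dx,\qquad \hat q_\alpha=\min\{t:\hat G(t)\ge\alpha\}.\tag{2}$$
This covers every conditional density estimate or conditional generative model that is fitted and tuned on $\mathcal D_n$.

A **local averaging estimate** has the form
$$\hat Q(\cdot|x)=\sum_{i=1}^nW_i(x)\,K_n(\cdot|\epsilon_i).$$
Here $K_n$ is a nonrandom Markov kernel. The weights are nonnegative, sum to one, and depend only on $x,X_1,\dots,X_n$. We use two examples.

- The *nearest neighbor estimate* puts unit mass at the residual of the $X_i$ closest to $x$.
- The *kernel estimate* of Kohler and Krzyżak gives equal weights to the $X_i$ with $\|X_i-x\|\le H_n$. If there is no such point, we use the weights $1/n$. The measure $K_n(\cdot|z)$ has density $h_n^{-1}K((\cdot-z)/h_n)$, where $K$ is a density on $[-1,1]$.

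Finally we define a **minimum distance estimate** for $p>0$. Let $\Phi=\{\phi:\|\phi\|_{(p)}\le2C+1\}$ and
$$F_g(\phi)=\int_{\mathcal X}\int_{-\infty}^{\phi(x)}g(y,x)\,dy\,dx.$$
For $j\ge0$ the set $\Phi$ has a $2^{-j}$-net in the supremum norm with at most $\exp(c2^{jd/p})$ elements (van der Vaart and Wellner (1996), Theorem 2.7.1). Let $\pi_j\phi$ be an element of this net closest to $\phi$. Let $J$ be the largest integer with $2^{Jd/p}\le n$, and set
$$b=n^{-1/(2s+1+d/p)},\qquad b_j=\max\big\{b,\ (2^{jd/p}/n)^{1/(2s+1)}\big\}.$$
With $\Lambda_h$ the distribution function of the uniform distribution on $[-h,h]$, put
$$D_0^\phi(x,y)=\Lambda_b(\pi_0\phi(x)-y),\qquad D_j^\phi(x,y)=\Lambda_{b_j}(\pi_j\phi(x)-y)-\Lambda_{b_j}(\pi_{j-1}\phi(x)-y)\quad(j\ge1),$$
$$\tilde F(\phi)=\frac1n\sum_{i=1}^n\sum_{j=0}^JD_j^\phi(X_i,\epsilon_i).$$
By the Arzelà–Ascoli theorem, $\mathcal G$ contains a finite $1/n$-net in the supremum norm. Let $\hat g$ minimize $\sup_{\phi\in\Phi}|F_{\hat g}(\phi)-\tilde F(\phi)|$ over this net, and set $\hat Q(dy|x)=\hat g(y,x)\,dy$.

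## 3 Main results

The risk of a residual-based estimate is
$$\mathcal R_n(\hat Q)=\sup_{(m,g)\in\mathcal P}\ \sup_{\alpha\in I}\ \big(\mathbf E|\hat q_\alpha-q_\alpha|^2\big)^{1/2}.$$
Let $\mathcal R_n^*$ be its infimum over all residual-based estimates, and let $\mathcal R_n^{loc}$ be its infimum over all local averaging estimates. We call $e_n$ a *lower bound in probability* if there is $c>0$ such that, for all large $n$, every residual-based estimate satisfies
$$\sup_{(m,g)\in\mathcal P}\ \sup_{\alpha\in I}\ \mathbf P\{|\hat q_\alpha-q_\alpha|\ge c\,e_n\}\ge c.$$
This implies $\mathcal R_n^*\ge c'e_n$. All statements below refer to the class of Section 2 and to sufficiently large $n$.

**Theorem 1.** *Set $\beta=\max\{r,s\}$.*

*a) Let $p>2d/(d+1)$ and*
$$e_n=n^{-(1+\beta)/\min\{d,\;2\beta+1+d/p\}}.$$
*Then $\mathcal R_n^*\ge c\,e_n$. If $d>4+4\beta$, then $e_n$ is also a lower bound in probability. Both assertions hold with the same $e_n$ if (A4) is imposed with a smaller smoothness than $p$.*

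*b) For every $p\ge0$ we have $\mathcal R_n^{loc}\ge c\,n^{-(1+\beta)/d}$.*

**Theorem 2.** *For every $p\ge0$, the sequence $n^{-\min\{1/2,(p+r)/d\}}$ is a lower bound in probability.*

**Theorem 3.** *a) The nearest neighbor estimate satisfies*
$$\mathcal R_n(\hat Q)\le c\big(n^{-1/2}+n^{-(r+\min\{p,1\})/d}\big).$$
*For the kernel estimate let $h_n\le n^{-1/2}$ and $H_n=(c_1\log n/n)^{1/d}$, with $c_1$ large enough. Then the same bound holds with $n/\log n$ in place of $n$ in the second term.*

*b) For $p>0$ the minimum distance estimate satisfies*
$$\mathcal R_n(\hat Q)\le c\,\ell_n\big(n^{-1/2}+n^{-(1+s)/(2s+1+d/p)}+n^{-p/d}\big),$$
*where $\ell_n=\log n$ if $p\in\{d,\,ds/(2s+1)\}$ and $\ell_n=1$ otherwise.*

Set $p_0=\max\{2d/(d+1),\ ds/(2s+1)\}$.

**Corollary 1.** *a) If $p\le1$, then $\mathcal R_n^*\asymp\mathcal R_n^{loc}\asymp n^{-\min\{1/2,(p+r)/d\}}$.*

*b) If $r=s$ and $p\ge1$, then $\mathcal R_n^{loc}\asymp n^{-\min\{1/2,(1+s)/d\}}$.*

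*c) If $r=s$, $p>\min\{p_0,d/2\}$ and $p\ne d$, then*
$$\mathcal R_n^*\asymp n^{-1/2}+n^{-(1+s)/\min\{d,\;2s+1+d/p\}}.$$
*For $p=d$ this holds up to a factor $\log n$.*

*d) If $r=s$ and $p\ne d$, then $\mathcal R_n^*=O(n^{-1/2})$ if and only if*
$$p>d\qquad\text{or}\qquad d\le2\,(s+\min\{p,1\}).$$
*Otherwise $\sqrt n\,\mathcal R_n^*$ grows at least like a power of $n$.*

**Remark 1.** The sample quantile of $Y_1,\dots,Y_n$ has risk $O(n^{-1/2})$ on $\mathcal P$, by Lemma 1 a) below. The lower bounds therefore measure the cost of fitting the residual distribution without reference to the simulator. They do not apply to control variate estimates such as those of Cannamela, Garnier and Iooss (2008).

**Remark 2.** The lower bounds are not caused by poor simulators. The fixed residual bound $\sigma$ may be arbitrarily small, and the simulators in the proofs are small perturbations of a linear function with slope one.

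**Remark 3.** The proofs use that one $\hat Q$ serves a whole interval of levels, as it does in Kohler and Krzyżak (2017). The interval may be arbitrarily short. We make no claim about a first step tailored to a single level.

**Remark 4.** Some cases remain open. For $r=s$ and $1<p\le p_0$, Theorems 2 and 3 determine the exponent of $\mathcal R_n^*$ only up to an additive error of $1/d$. For $r\ne s$ and $p>1$ the bounds need not match. We have also not decided whether the logarithm at $p=d$ is necessary.

## 4 Application to Lipschitz conditional densities

Let $r=s=1$ and $d=10$. Table 1 lists the exponents $\varkappa$ of the rates $n^{-\varkappa}$. Its second and third rows are exact by Corollary 1.

| $p$ | $0$ | $1$ | $4$ | $6$ | $9$ | $12$ |
|---|---|---|---|---|---|---|
| bound (1) | 1/13 | 1/13 | 1/13 | 1/13 | 1/13 | 1/13 |
| best local averaging estimate | 1/10 | 1/5 | 1/5 | 1/5 | 1/5 | 1/5 |
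| best residual-based estimate | 1/10 | 1/5 | 4/11 | 3/7 | 18/37 | 1/2 |
| sample quantile | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

Table 1: Exponents for $r=s=1$ and $d=10$.

For $r=s=1$ and $p\ge1$, nearest neighbor resampling of the residuals has the parametric rate when $d\le4$. When $d\ge5$, no local averaging estimate has this rate, and for $p<d$ no residual-based estimate has it.

## 5 Proofs

We repeatedly use the following consequence of the mean value theorem. If $\Gamma\ge1$ and all derivatives of $u$ of order $i$ are bounded by $A\Gamma^i$ for $0\le i\le\lceil p\rceil$, then
$$\|u\|_{(p)}\le cA\Gamma^p.\tag{3}$$

### 5.1 Quantiles and distribution functions

Let $\alpha_0$ be the midpoint of $I$, and set
$$m_0(x)=x^{(1)}-\alpha_0,\qquad \mathcal X_0=[\alpha_0-\sigma/8,\ \alpha_0+\sigma/8]^d.$$
Let $g_0(y)$ be the density that equals $g_*=2/(3\sigma)$ for $|y|\le\sigma/2$, vanishes for $|y|\ge\sigma$, and interpolates linearly in between. We have $\|m_0\|_{(p)}\le1$, and $g_0$ satisfies (A2) with the constant $\frac43\sigma^{-1-s}<C_2$.

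Given $\eta_0\in(0,\sigma/8]$, call $(m,g)$ *admissible* if $\|m-m_0\|_{(p)}\le\eta_0$ and $g=g_0\cdot(1+f)$, where

- $|f|\le\eta_0$, and $f$ satisfies (A1) and (A2) with both constants equal to $\eta_0$;
- $f(y,x)=0$ for $|y|\ge\sigma/2$, and $\int f(y,x)\,dy=0$ for all $x$.

Note that then $g=g_0+g_*f$.

**Lemma 1.** *Let $\hat G$ be any random distribution function, with quantiles $\hat q_\alpha$.*

*a) If $(m,g)\in\mathcal P$ and $\hat G$ is concentrated on $[-C-2,C+2]$, then*
$$\sup_{\alpha\in I}\|\hat q_\alpha-q_\alpha\|_2\le c\sup_t\|\hat G(t)-G(t)\|_4.$$

*b) If $\eta_0$ is small enough, every admissible pair belongs to $\mathcal P$ and satisfies, for $|t|\le\eta_0$ and $0<v\le\eta_0$,*
$$\mathbf P\{|\hat G(t)-G(t)|>v\}\le2\sup_{\alpha\in I}\mathbf P\{|\hat q_\alpha-q_\alpha|\ge v/2\},\tag{4}$$
$$\mathbf E|\hat G(t)-G(t)|\le c\sup_{\alpha\in I}\|\hat q_\alpha-q_\alpha\|_2.\tag{5}$$

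**Proof.** a) Denote the supremum on the right by $e$. By (A5), the event $|\hat q_\alpha-q_\alpha|>v$ implies $|\hat G-G|\ge\delta\min\{v,\delta\}$ at one of the points $q_\alpha\pm v$. Since $|\hat q_\alpha-q_\alpha|$ is bounded, this event has probability at most $\min\{1,c(e/v)^4\}$. Integration against $2v\,dv$ gives the assertion.

b) Under $(m_0,g_0)$ the density of $Y$ is at most one. Where $\alpha_0+t\in[\sigma,1-\sigma]$, it equals one and $G(t)=\alpha_0+t$. In general the density is $\int g(t-m(x),x)\,dx$. Since $g_0$ is Lipschitz, passing to an admissible pair changes the density and $G$ uniformly by at most $c\eta_0$. For small $\eta_0$, therefore, (A1)–(A5) hold, the density is at most $2$, and $\alpha_\pm=G(t)\pm v\in I$.

It follows that $q_{\alpha_+}\ge t+v/2$ and $q_{\alpha_-}\le t-v/2$. If $\hat G(t)>\alpha_+$, then $\hat q_{\alpha_+}\le t$. If $\hat G(t)<\alpha_-$, then $\hat q_{\alpha_-}>t$. This proves (4).

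Let $R$ be the supremum in (5). By (4) and monotonicity in $v$, we have $\mathbf P\{|\hat G(t)-G(t)|>v\}\le\min\{1,cR^2/v^2\}$ for all $v\in(0,1]$. Integration gives (5). □

We fix such an $\eta_0$ from now on. We also fix $w,\bar w\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, such that $w\ne0$ and $\bar w=1$ on the support of $w$. Their translated and rescaled copies on a cube $j$ are denoted by $w_j$ and $\bar w_j$.

### 5.2 A random surface with small overlaps

The first lemma is a form of the Plancherel identity for the Radon transform.

**Lemma 2.** *Let $\gamma\in C_c^\infty(\mathbb R)$ be real, with Fourier transform satisfying $c_\gamma=\int|\hat\gamma(\tau)|^2|\tau|^{-d}d\tau<\infty$. Let $u\in L_2(\mathcal X)$ be real, let $F:\mathcal X\to\mathbb R$ be measurable, and let $(\xi_0,\xi)$ have a density on $\mathbb R^{1+d}$ bounded by $A$. Then*
$$\mathbf E\Big(\int u(x)\,\gamma\big(F(x)+\xi_0+\xi\cdot x\big)\,dx\Big)^2\le(2\pi)^{d-1}c_\gamma\,A\,\|u\|_2^2.$$

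**Proof.** Bound the expectation by $A$ times the Lebesgue integral over $(\xi_0,\xi)$. The Fourier transform in $\xi_0$ of the inner integral is
$$\hat\gamma(\tau)\int u(x)e^{i\tau F(x)}e^{i\tau\xi\cdot x}\,dx.$$
By Plancherel's theorem, its squared modulus has integral $|\hat\gamma(\tau)|^2(2\pi/|\tau|)^d\|u\|_2^2$ over $\xi$. Plancherel's theorem in $\xi_0$ completes the proof. □

Now let $p>2d/(d+1)$, and fix $\tilde p$ strictly between these two numbers. Then
$$\zeta=\tilde p(d+1)-2d>0.$$
For $L\in\mathbb N$ define side lengths by $\rho_L=\sigma/4$ and $\rho_l=2(1+l^{-2})\rho_{l-1}$ for $1\le l\le L$. Put $\rho=\rho_0$. Since $\prod_{l\ge1}(1+l^{-2})<4$,
$$2^l\rho\le\rho_l\le4\cdot2^l\rho.\tag{6}$$

We build a tree of cubes whose root $\mathcal X_0$ has height $L$. A cube $v$ of height $l=l(v)\ge1$ has side $\rho_l$ and center $x_v$. Its concentric core of side $2\rho_{l-1}$ is divided into $2^d$ congruent children. The cubes of height $0$ are the leaves. By (6) there are at most $\rho^{-d}$ leaves, and their total volume is at least $(\sigma/16)^d$.

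For $l(v)\ge1$ choose a smooth function $\chi_v$ that equals one on the core and is supported in the interior of $v$. The margin around the core has width at least $\rho_l/(4l^2)$. Hence we can arrange that the derivatives of $\chi_v$ of order $i\le\lceil p\rceil$ are bounded by $c(l^2/\rho_l)^i$.

For $\eta\in(0,\eta_0]$ set $k=\rho^{-p}/\eta$ and
$$\phi(x)=m_0(x)+\eta(\xi_{*,0}+\xi_*\cdot x)+\frac1k\sum_{v:\,l(v)\ge1}2^{l(v)\tilde p}\,\chi_v(x)\Big(\xi_{v,0}+\xi_v\cdot\frac{x-x_v}{\rho_{l(v)}}\Big).\tag{7}$$
All coordinates of the vectors $(\xi_{*,0},\xi_*)$ and $(\xi_{v,0},\xi_v)$ are independent, with one fixed $C^\infty$ density supported in $[-1,1]$.

**Lemma 3.** *a) We have $\|\phi-m_0\|_{(p)}\le c\eta$, where $c$ does not depend on $\eta$ or $L$.*

*b) Let $\gamma$ be as in Lemma 2 with $|\gamma|\le2$, and let $F$ be measurable and nonrandom. For the leaves $j$ set*
$$z_j=\rho^{-d}\int w_j^2(x)\,\gamma\big(k\phi(x)-F(x)\big)\,dx,\qquad S=\sum_jz_j^2.$$
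*There are $c,t_0>0$, not depending on $L$ or $F$, such that*
$$\mathbf ES\le c\min\{1,\ \rho^{-2d}k^{-d-1}\},\qquad \mathbf Ee^{tS}-1\le4t\,\mathbf ES\quad(0\le t\le t_0).$$

**Proof.** a) The terms of height $l$ in (7) have disjoint supports. By (3) and (6), the norm of their sum is at most
$$ck^{-1}2^{l\tilde p}(l^2/\rho_l)^p\le c\eta\,l^{2p}2^{-l(p-\tilde p)}.$$
This is summable in $l$.

b) Let $\mathcal F_v$ be generated by $(\xi_{*,0},\xi_*)$ and the vectors attached to the strict ancestors of $v$. Set
$$S_v=\sum_{j\subseteq v}z_j^2,\qquad V_v=\mathbf E\{S_v|\mathcal F_v\},\qquad U_v=\mathbf E\{e^{tS_v}|\mathcal F_v\}-1.$$

*In the first step we bound the means.* Let $v$ have height $l\ge1$. On every leaf in $v$, the contribution of $v$ to $k\phi$ is affine. Its coefficient vector has a density bounded by $c2^{-l\tilde p(d+1)}\rho_l^d$. Condition on all other vectors and apply Lemma 2 with $u=\rho^{-d}w_j^2$, for which $\|u\|_2^2\le\rho^{-d}$. Summing over the $2^{ld}$ leaves in $v$ and using (6), we get
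$$V_v\le c\,2^{ld}\,2^{-l\tilde p(d+1)}(\rho_l/\rho)^d\le c'2^{-\zeta l}=:\vartheta_l.\tag{8}$$
With $c'\ge4$, the bound $V_v\le\vartheta_l$ also holds for $l=0$. At the root it gives $\mathbf ES\le c$.

The global affine term of $k\phi$ has a coefficient density bounded by $c(\eta k)^{-d-1}$. Applying Lemma 2 to this term gives $\mathbf Ez_j^2\le ck^{-d-1}\rho^{-d}$, with $c$ depending on $\eta$. Hence $\mathbf ES\le c\rho^{-2d}k^{-d-1}$.

*In the second step we bound the exponential moment.* Choose $t_0\le1/4$ with $2^{d+2}t_0\sum_{l\ge0}\vartheta_l\le\log2$. For $t\le t_0$ define
$$A_0=2,\qquad A_l=A_{l-1}\exp(2^{d+2}t\vartheta_{l-1}),$$
so that $A_l\le4$ for all $l$. We show by induction that $U_v\le A_{l(v)}\,tV_v$.

For a leaf, $S_v$ is $\mathcal F_v$-measurable and $tS_v\le1$, so $U_v\le2tV_v$. Now let $v$ have height $l\ge1$. Its children $u$ share the same $\sigma$-field $\mathcal F_u$, and given this $\sigma$-field the $S_u$ are independent. Thus
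$$U_v=\mathbf E\Big\{\prod_u(1+U_u)-1\,\Big|\,\mathcal F_v\Big\}\le\mathbf E\Big\{e^{\sum_uU_u}\sum_uU_u\,\Big|\,\mathcal F_v\Big\}.$$
The induction hypothesis and (8) give $\sum_uU_u\le2^{d+2}t\vartheta_{l-1}$ and $\mathbf E\{\sum_uU_u|\mathcal F_v\}\le A_{l-1}tV_v$. This completes the induction. Taking expectations at the root proves the lemma. □

### 5.3 Proof of Theorem 1

*In the first step we construct the models.* Choose $\psi\in C_c^\infty((-1,1))$ with $\int\psi^2=1$ and $\int t^i\psi(t)\,dt=0$ for $0\le i\le d$. A normalized derivative of order $d+1$ of a bump function will do. Set
$$\kappa(t)=\psi(t-1)-\psi(t+1),\qquad \Psi(t)=\int_{-\infty}^t\psi(u)\,du.$$
Then $\Psi$ is also supported in $(-1,1)$.

Let $\phi$ be as in (7), and attach independent uniform signs $\omega_j$ to the leaves. Let $\theta$ denote the collection of the signs and of the vectors in (7). With $a=\eta k^{-\beta}$ define
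$$m_\theta=\phi-\frac1k\sum_j\omega_j\bar w_j,\qquad f_\theta(y,x)=a\sum_j\omega_jw_j(x)\,\kappa\big(k(y+\phi(x))\big),\qquad g_\theta=g_0(1+f_\theta).$$

By Lemma 3 a) and (3), $\|m_\theta-m_0\|_{(p)}\le c\eta$. The same then holds for every smaller smoothness. Since $p>1$, the gradient of $\phi$ is bounded and $1/\rho\le k$. Hence
$$|f_\theta(z)-f_\theta(z')|\le ca\min\{1,k\|z-z'\|\}\le c\eta\min\{\|z-z'\|^r,\|z-z'\|^s\}.$$
Moreover $|f_\theta|\le c\eta$, and $f_\theta$ has integral zero in $y$ and vanishes for $|y|\ge\sigma/8+c\eta$. None of these constants depends on $\eta$ or $L$. We fix $\eta$ so small that all pairs $(m_\theta,g_\theta)$ are admissible for the smoothness imposed in (A4). From now on constants may depend on $\eta$.

Let $G_\theta$ be the distribution function of $Y$ under $(m_\theta,g_\theta)$, and let $G_\theta^0$ be that under $(m_\theta,g_0)$. On the support of $w_j$ we have $k\phi=km_\theta+\omega_j$. Also $\omega_j\kappa(t+\omega_j)=\psi(t)-\psi(t+2\omega_j)$, and $\Psi(t+2\omega_j)=0$ for $|t|\le1$. Therefore
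$$G_\theta(t)=G_\theta^0(t)+\Delta\,\Psi(kt)\quad(|t|\le1/k),\qquad\text{where }\ \Delta=g_*\frac ak\int\sum_jw_j\asymp\frac ak\asymp k^{-1-\beta}.\tag{9}$$

*In the second step we bound the likelihood ratios.* Let $\mathbf E_0$ denote expectation for $\mathcal D_n$ under $g_0$. Let $\mathbf E_\pi$ denote expectation over $\theta$ and an independent copy $\theta'$. Let $\bar{\mathbf E}$ denote the joint expectation when $\theta$ is drawn first and $\mathcal D_n$ is then drawn under $g_\theta$. The likelihood ratio is $\mathcal L_\theta=\prod_i(1+f_\theta(\epsilon_i,X_i))$. Put
$$\gamma_1(u)=\int\kappa(t)\kappa(t+u)\,dt,\qquad \gamma_2(u)=\int\big(\psi(t)\psi(t+u)+\psi'(t)\psi'(t+u)\big)\,dt.$$
Both functions are even. They satisfy the condition of Lemma 2 because $\hat\psi(\tau)=O(|\tau|^{d+1})$ at zero. Also $|\gamma_1|\le2$. Integrating over $y$, we find
$$Z:=\mathbf E_0\,\mathcal L_\theta\mathcal L_{\theta'}=\Big(1+\frac\lambda n\sum_j\omega_j\omega_j'z_j\Big)^n,\qquad \lambda=\frac{g_*na^2\rho^d}k\asymp nk^{-(2\beta+1+d/p)}.$$
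Here $z_j$ is as in Lemma 3 with $\gamma=\gamma_1$ and $F=k\phi'$, where $\phi'$ and $\omega_j'$ belong to $\theta'$.

The base of the power is positive. Using $1+x\le e^x$, averaging over the signs, and using $\cosh x\le e^{x^2/2}$, we obtain
$$\mathbf E_\pi Z^q\le\mathbf E_\pi\exp(q^2\lambda^2S/2)\qquad(q\ge1).\tag{10}$$
Also $\mathbf E_\pi Z=\mathbf E_0(\mathbf E_\pi\mathcal L_\theta)^2\ge1$. If $2\lambda^2\le t_0$, then Lemma 3 b), applied conditionally on $\theta'$, yields
$$\mathbf E_\pi(Z-1)^2\le\mathbf E_\pi Z^2-1\le8\lambda^2\,\mathbf E_\pi S\le c\Big(\frac{na^2}k\Big)^2k^{-d-1}.\tag{11}$$

*In the third step we show that every residual-based estimate misses the ridge.* Let $\hat G$ be given by (2) with $m=m_\theta$, and set $T_\theta(x,y)=\psi(k(y+m_\theta(x)))$. Since $\hat Q$ is a function of $\mathcal D_n$ alone,
$$\bar{\mathbf E}\int\psi(kt)\,d\hat G(t)=\mathbf E_0\iint(M_0+M_1)(x,y)\,\hat Q(dy|x)\,dx,$$
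where
$$M_0=\mathbf E_\pi T_\theta,\qquad M_1=\mathbf E_\pi\{(\mathcal L_\theta-1)T_\theta\}.$$

For fixed $x$, the variable $m_\theta(x)$ contains the independent summand $\eta\xi_{*,0}$. It therefore has a density whose second derivative is bounded by a constant. As $\int\psi=\int t\psi(t)\,dt=0$, Taylor's formula gives $|M_0|\le ck^{-3}$.

The function $M_1(x,\cdot)$ is smooth with compact support, so
$$\sup_yM_1(x,y)^2\le\int\big(kM_1^2+k^{-1}(\partial_yM_1)^2\big)\,dy.$$
We now use that $\hat Q(\cdot|x)$ is a probability measure for every $x$. Together with the Cauchy–Schwarz inequality this gives
$$\Big(\mathbf E_0\iint M_1\,\hat Q(dy|x)\,dx\Big)^2\le\mathbf E_0\iint\big(kM_1^2+k^{-1}(\partial_yM_1)^2\big)\,dy\,dx=\mathbf E_\pi\{(Z-1)\,\Omega\},$$
where
$$\Omega=\int_{\mathcal X}\gamma_2\big(k(m_\theta(x)-m_{\theta'}(x))\big)\,dx.$$
Lemma 2, applied to the global affine term, shows $\mathbf E_\pi\Omega^2\le ck^{-d-1}$. With (11) we obtain
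$$\mathbf E_\pi\{(Z-1)\,\Omega\}\le c\,\frac{na^2}k\,k^{-d-1}\le c'\Delta^2\,\frac n{k^d}.$$

On the other hand, (9) gives
$$\mathbf E_\pi\int\psi(kt)\,dG_\theta(t)=\Delta+\iint M_0\,g_0\,dy\,dx\ge\Delta-ck^{-3}.$$
Consequently,
$$\bar{\mathbf E}\int\psi(kt)\,d(G_\theta-\hat G)(t)\ge\Delta\Big(1-c\sqrt{n/k^d}\Big)-ck^{-3}.\tag{12}$$

Let $B$ be a large constant, and take the smallest $L$ with
$$k\ge B\,n^{1/\min\{d,\;2\beta+1+d/p\}}.$$
Increasing $L$ by one multiplies $k$ by at most $4^p$, so $\Delta\asymp e_n$. For large $B$ we have $2\lambda^2\le t_0$. Since $\beta\le1$, the right side of (12) is then at least $\Delta/2$ for large $B$ and $n$. By partial integration and (5), the left side is at most
$$\int k|\psi'(kt)|\;\bar{\mathbf E}|\hat G(t)-G_\theta(t)|\,dt\le c\,\mathcal R_n(\hat Q).$$
Thus $\mathcal R_n^*\ge c\,e_n$.

*In the fourth step we prove the bound in probability.* Let $d>4+4\beta$. Fix $\nu$ with $1+\beta<\nu<\min\{3,d/4\}$, and let $q$ be conjugate to $d/(4\nu)$. Enlarge $B$ so that $q^2\lambda^2/2\le t_0$. By (10) and Lemma 3, $\mathbf E_\pi Z^q\le c$.

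The characteristic function of $\hat G$ is
$$\varphi(\tau)=\int e^{i\tau m_\theta(x)}u_\tau(x)\,dx,\qquad u_\tau(x)=\int e^{i\tau y}\,\hat Q(dy|x).$$
Here $u_\tau$ depends only on $\mathcal D_n$, and $|u_\tau|\le1$. With $\Omega_\tau=\int e^{i\tau(m_\theta-m_{\theta'})}dx$, the Cauchy–Schwarz inequality gives
$$\big(\bar{\mathbf E}|\varphi(\tau)|^2\big)^2\le\mathbf E_0\iint\Big|\mathbf E_\pi\big\{\mathcal L_\theta\,e^{i\tau(m_\theta(x)-m_\theta(x'))}\big\}\Big|^2dx\,dx'=\mathbf E_\pi\{Z|\Omega_\tau|^2\}.$$
We have $|\Omega_\tau|\le1$. Plancherel's theorem in $\xi_*$ gives $\mathbf E_\pi|\Omega_\tau|^2\le c|\tau|^{-d}$. By Hölder's inequality, $\mathbf E_\pi\{Z|\Omega_\tau|^2\}\le c|\tau|^{-4\nu}$. Hence $\bar{\mathbf E}|\varphi(\tau)|\le c|\tau|^{-\nu}$, and $\varphi$ is almost surely integrable.

The function $\Psi$ is not a polynomial on $[-1,1]$. So there are equidistant points $v_0<\dots<v_3$ in this interval at which its third difference is nonzero. Let $\nabla$ denote the third difference at the points $v_i/k$. Fourier inversion gives
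$$\bar{\mathbf E}|\nabla\hat G|\le c\int|\tau|^{-\nu-1}\min\{1,|\tau/k|^3\}\,d\tau\le c'k^{-\nu}=o(\Delta).$$
The same bound holds for $G_\theta^0$, which is (2) for the constant rule $\hat Q(dy|x)=g_0(y)\,dy$.

By (9), $|\nabla(\hat G-G_\theta)|\ge c\Delta$ with joint probability tending to one, uniformly over all rules. Thus for some $i$ and some $\theta$ we have $|\hat G-G_\theta|(v_i/k)\ge c\Delta/8$ with probability at least $1/5$. Inequality (4) completes the proof of a).

*In the fifth step we prove b).* Use the construction with $\max\{p,2\}$ in place of $p$. For a local averaging estimate, $\iint T_\theta\,\hat Q(dy|x)\,dx$ is a sum of $n$ terms, the $i$-th of which depends on the data only through $(X_1,\dots,X_n,\epsilon_i)$. The likelihood ratio of this vector is $1+f_\theta(\epsilon_i,X_i)$. Moreover,
$$\mathbf E_0\{f_\theta(\epsilon_l,X_l)\,|\,X_1,\dots,X_n,\epsilon_i\}=0\qquad(l\ne i).$$
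In the third step we may therefore replace $\mathcal L_\theta$ by $1+\sum_if_\theta(\epsilon_i,X_i)$.

Then $Z-1=\lambda\sum_j\omega_j\omega_j'z_j$ and $\mathbf E_\pi(Z-1)^2=\lambda^2\mathbf E_\pi S$. So the final bound in (11), and with it (12), holds for every $\lambda$. Taking the smallest $L$ with $k\ge Bn^{1/d}$ proves b). □

### 5.4 Proof of Theorem 2

Fix $\chi\in C_c^\infty((-\sigma/2,\sigma/2))$ with $\int\chi=0$, $\int y\chi(y)\,dy\ne0$, and $\chi=1$ on $[-3\sigma/8,3\sigma/8]$.

*In the first step we prove the bound $n^{-1/2}$.* Take $m=m_0$ and $f=\pm\eta n^{-1/2}\chi$. For small $\eta$ both models are admissible. The $\chi^2$-divergence between their distributions of $\mathcal D_n$ is at most $(1+c\eta^2/n)^n-1$, so we may assume that the total variation distance is at most $1/2$. Their values of $G(0)=\alpha_0-\mathbf E\epsilon$ differ by a constant multiple of $n^{-1/2}$. In one of the models, therefore, $|\hat G(0)-G(0)|\ge cn^{-1/2}$ with probability at least $1/4$. Now apply (4).

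*In the second step we treat the remaining case $d>2(p+r)$.* Divide $\mathcal X_0$ into congruent cubes $j$ of side $\rho$, and attach independent uniform signs $\omega_j$ to them. With $a=\eta\rho^r$ and $h=\eta\rho^p$ set
$$f(y,x)=a\chi(y)\sum_j\omega_jw_j(x),\qquad m_\pm=m_0\pm h\sum_j\omega_jw_j.$$
By (3), both models are admissible for a small fixed $\eta\le\eta_0$. They give the same distribution of $\mathcal D_n$. Write $G_\pm$ and $\hat G_\pm$ for their true and estimated distribution functions.

Let $t$ be uniform on $[-\eta_0,\eta_0]$ and independent of everything else, and set
$$A_j=\{(x,y):t-hw_j(x)<y+m_0(x)\le t+hw_j(x)\}.$$
On $A_j$ we have $|y|\le3\sigma/8$. Hence
$$G_-(t)-G_+(t)=2g_*h\sum_j\omega_j\int w_j+2g_*ah\sum_j\int w_j^2.$$
The last term equals $c_2ah$ for a constant $c_2>0$. The first term has $L_2$ norm at most $ch\rho^{d/2}$.

With $\hat\mu(dx,dy)=\hat Q(dy|x)\,dx$ we likewise have
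$$\hat G_-(t)-\hat G_+(t)=\sum_j\omega_j\,\hat\mu(A_j).$$
Here $\hat\mu(A_j)\le\rho^d$, and the average of $\hat\mu(A_j)$ over $t$ is at most $ch\rho^d$.

The likelihood factorizes over the cubes, so the signs are independent given $(\mathcal D_n,t)$. If cube $j$ contains $N_j$ inputs, the log likelihood ratio for $\omega_j$ is at most $caN_j$ in absolute value. Thus $|\mathbf E\{\omega_j|\mathcal D_n,t\}|\le caN_j$. Separating conditional mean and conditional variance, we obtain
$$\mathbf E\Big|\sum_j\omega_j\hat\mu(A_j)\Big|\le ca\,\mathbf E\sum_jN_j\hat\mu(A_j)+\Big(\mathbf E\sum_j\hat\mu(A_j)^2\Big)^{1/2}\le c'ah\,n\rho^d+c'(h\rho^d)^{1/2}.$$

Choose $\rho\asymp n^{-1/d}$ with $n\rho^d$ below a small constant. Since $d>2(p+r)$, both $(h\rho^d)^{1/2}$ and $h\rho^{d/2}$ are $o(ah)$. By Markov's inequality, the true and the estimated difference are at least $c_2ah/2$ apart with probability at least $1/2$. So for some signs, some $t$ and one of the two simulators, $|\hat G(t)-G(t)|\ge c_2ah/4$ with probability at least $1/4$. As $ah\asymp n^{-(p+r)/d}$, inequality (4) finishes the proof. □

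### 5.5 Proof of Theorem 3

By Lemma 1 a) it suffices to bound $\sup_t\|\hat G(t)-G(t)\|_4$.

**a)** Put $H=n^{-1/d}$ for the nearest neighbor estimate and $H=H_n$ for the kernel estimate. Let $v(x,u)$ be the volume of the intersection of $\mathcal X$ with the ball of radius $u$ around $x$. Then $v(x,u)\ge cu^d$ for $u\le\sqrt d$.

*In the first step we bound the stochastic error.* Both estimates satisfy
$$\hat Q=W_iK_n(\cdot|\epsilon_i)+(1-W_i)\hat Q^{(i)},$$
where $\hat Q^{(i)}$ is computed without observation $i$ and with unchanged bandwidths. Omitting this observation thus changes $\hat G(t)$ by at most $\int W_i$. So the $i$-th Doob martingale difference of $\hat G(t)$ has $L_4$ norm at most $2\|\int W_1\|_4$. Martingale differences $d_i$ satisfy $\|\sum d_i\|_4\le c(\sum\|d_i\|_4^2)^{1/2}$ (Burkholder (1973)). Hence
$$\|\hat G(t)-\mathbf E\hat G(t)\|_4\le c\sqrt n\,\Big\|\int W_1\Big\|_4.$$

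For the nearest neighbor estimate,
$$\mathbf E\{W_1(x)^4|X_1\}\le\exp(-cn\|x-X_1\|^d).$$
For the kernel estimate, $W_1(x)\le1/n+I_{\{\|x-X_1\|\le H\}}/(1+N)$. Here $N$ is binomial with parameters $n-1$ and $v(x,H)$ and is independent of $X_1$, and
$$\mathbf E(1+N)^{-4}\le24\,\mathbf E\prod_{l=1}^4(N+l)^{-1}\le24\,(n\,v(x,H))^{-4}.$$
In both cases Minkowski's integral inequality, applied conditionally on $X_1$, gives $\|\int W_1\|_4\le c/n$. The stochastic error is therefore $O(n^{-1/2})$.

*In the second step we bound the bias.* Set
$$D(x,x')=\int_{-\infty}^{t-m(x)}\big(g(y,x')-g(y,x)\big)\,dy.$$
By (A1), (A3) and (A4),
$$|D(x,x')|\le c\|x-x'\|^r,\qquad |D(x,x')+D(x',x)|\le c\|x-x'\|^{r+\min\{p,1\}}.$$

For the nearest neighbor estimate the bias is
$$\mathcal B=\iint\Pi(x,x')D(x,x')\,dx\,dx',\qquad \Pi(x,x')=n\big(1-v(x,\|x-x'\|)\big)^{n-1}.$$
For the kernel estimate it is $\mathcal B+O(n^{-1/2})$, with $\Pi(x,x')=I_{\{\|x-x'\|\le H\}}/v(x,H)$. Indeed, smoothing in $y$ contributes at most $C_2h_n$, and for large $c_1$ a ball is empty with probability at most $1/n$.

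In both cases $\Pi(x,x')\le cH^{-d}\exp(-c'\|x-x'\|^d/H^d)$. Also $\Pi(x,x')=\Pi(x',x)$ unless $x$ is within distance $2(\|x-x'\|+H)$ of the boundary of $\mathcal X$. Write
$$2\mathcal B=\iint\Pi(x,x')\big(D(x,x')+D(x',x)\big)\,dx\,dx'+\iint\big(\Pi(x',x)-\Pi(x,x')\big)D(x',x)\,dx\,dx'.$$
The first integral is $O(H^{r+\min\{p,1\}})$. With $u=x'-x$, the second is bounded in absolute value by
$$c\int_{\mathbb R^d}H^{-d}e^{-c'\|u\|^d/H^d}\|u\|^r(\|u\|+H)\,du=O(H^{r+1}).$$
This proves a).

**b)** For $|t|>C+1$ we have $\hat G(t)=G(t)$. For all other $t$ we have $t-m\in\Phi$. The definition of $\hat g$ therefore gives
$$\sup_t|\hat G(t)-G(t)|\le2\sup_{\phi\in\Phi}|\tilde F(\phi)-F_g(\phi)|+c/n.$$
Write $\tau=d/p$, and let $j_0$ be the largest $j$ with $2^{-j}\ge b$. Then $j_0\le J$. We have $b_j=b$ for $j\le j_0$, and $b_j^{2s+1}=2^{j\tau}/n\le1$ for $j_0<j\le J$.

*In the first step we bound the bias.* Let
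$$B_h(u,x)=\mathbf E\{\Lambda_h(u-\epsilon)|X=x\}-\mathbf P\{\epsilon\le u|X=x\}.$$
By (A2) and the symmetry of the uniform distribution, $|B_h|\le C_2h^{1+s}$ and $|\partial_uB_h|\le C_2h^s$. The terms of $\tilde F$ with $j\le j_0$ telescope, and $|\pi_j\phi-\pi_{j-1}\phi|\le3\cdot2^{-j}$. Hence
$$|\mathbf E\tilde F(\phi)-F_g(\phi)|\le c\Big(b^{1+s}+\sum_{j_0<j\le J}2^{-j}b_j^s+2^{-J}\Big).$$

*In the second step we bound the stochastic error.* Consider $N$ functions bounded by $A$, with second moments at most $V$. The largest deviation of their empirical means from their expectations has $L_4$ norm at most
$$c\Big(\sqrt{V\log(1+N)/n}+A\log(1+N)/n\Big)$$
(van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10).

For the functions $D_j^\phi$ we have $\log(1+N)\le c2^{j\tau}$, and we may take $A=c\min\{1,2^{-j}/b_j\}$. We may also take $V=c2^{-j}A$. This is clear for $j=0$. For $j\ge1$ it follows from $g\le C_2$ and $\int|D_j^\phi(x,y)|\,dy\le3\cdot2^{-j}$.

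For $j\le j_0$ we have $2^{j(\tau+1)}\le n$, and the resulting bound is $cn^{-1/2}2^{j(\tau-1)/2}$. For $j>j_0$ it is $c2^{-j}(b_j^s+b_j^{2s})\le c'2^{-j}b_j^s$. Altogether,
$$\Big\|\sup_{\Phi}|\tilde F-F_g|\Big\|_4\le c\Big(b^{1+s}+2^{-J}+n^{-1/2}\sum_{j\le j_0}2^{j(\tau-1)/2}+\sum_{j_0<j\le J}2^{-j}b_j^s\Big).$$

Both sums are geometric. Including the factor $n^{-1/2}$, the extreme terms of the first are $O(n^{-1/2})$ and $O(b^{1+s})$. Those of the second are $O(b^{1+s})$ and $O(2^{-J})=O(n^{-p/d})$. The ratios equal one only for $p=d$ and $p=ds/(2s+1)$, respectively, and there are $O(\log n)$ terms. This proves b). □

### 5.6 Proof of Corollary 1

Part a) follows from Theorems 2 and 3 a). Part b) follows from Theorems 1 b), 2 and 3 a).

For c), first let $p>p_0$. Then $p>1$ and $p/d>(1+s)/(2s+1+d/p)$. The better of the nearest neighbor and minimum distance estimates therefore matches Theorems 1 a) and 2, up to a factor $\log n$ if $p=d$. If $d\ge3$, then $p_0\le d/2$, so no case remains. If $d\le2$ and $p>d/2$, the asserted rate is $n^{-1/2}$, and Theorems 2 and 3 a) apply.

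In d), sufficiency follows from Theorem 3. Conversely, let $p<d$ and $d>2(s+\min\{p,1\})$. If $p\le1$, Theorem 2 gives a lower bound with exponent less than $1/2$. If $p>1$, then $d>2+2s$, and we apply Theorem 1 a) with a smoothness $p^*\in(\max\{p,2\},d)$. Since $\min\{d,\,2s+1+d/p^*\}>2+2s$, the exponent is again less than $1/2$. □
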